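\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
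\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Size Lower Bounds for Approximation with Threshold Circuits\\ via Linear Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vardi, Reichman, Pitassi and Shamir used communication complexity to prove size lower bounds that apply equally to ReLU networks and to threshold circuits. We show that for threshold circuits, communication complexity can be replaced by linear sketching complexity, which can be exponentially larger. Our main result is a lifting theorem. For every partial Boolean function $g$, consider the function $(A,\bc)\mapsto g(A\bc)$, where $A$ is a sign matrix with logarithmically many columns and $\bc$ is a sign vector. The number of input-reading gates that a bounded-error threshold circuit needs for it equals the sketching complexity of $g$, up to polylogarithmic factors. Depth and weights are unrestricted. As an application, we give a function of $d$ bits that is computed by a ReLU network of size $s=\co(\log d)$, while even approximating it takes $\Omega(2^s)=\Omega(d/\log^6 d)$ threshold gates. The dependence on $s$ is optimal up to a constant factor, and the same gap holds for $L_2$ approximation of a polynomial-time benign function. We also show that the distribution is essential: under the uniform distribution, $\co(s^2\log(sd))$ input-reading gates approximate the sign of any ReLU network of size $s$.
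\end{abstract}

\section{Introduction}

A basic question about neural networks is how many neurons are needed to approximate a given function when the depth and the weights are unrestricted. \citet{VRPS} showed that a ReLU network or a threshold circuit for a Boolean function yields a communication protocol whose cost is comparable to its size. In dimension $d$, they deduced an $\Omega(d)$ lower bound for computing disjointness and inner product, and an $\Omega(d/\log d)$ lower bound for approximating inner product. This extended earlier work on threshold circuits \citep{GT,Nisan,ROS}.

A superlinear bound for a Boolean function in $\mathsf{P}$ would resolve a longstanding problem in circuit complexity. Below this barrier, however, one can ask how much the communication method misses, and whether the two models are as similar as it suggests. We give a different method for threshold circuits, which is tight up to polylogarithmic factors on a large family of functions. We use it to determine how far apart the two models can be in their ability to approximate.

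\paragraph{Lower bounds from sketching.}
A linear sketch evaluates a function $g$ from a few linear measurements with small coefficients, all chosen before the input is seen. Sketches can be much weaker than interactive protocols. They can even be much weaker than one threshold gate, which can compare two long integers. We show that this advantage of threshold circuits disappears when the input of $g$ is presented as a product $A\bc$:
\begin{itemize}
\item For every threshold circuit with $t$ gates there is a single matrix $\Lambda$, with entries in $\{-1,0,1\}$ and $t\cdot\poly(\log(td))$ rows, such that with high probability $\Lambda A$ and $\bc$ determine the output. This holds for every value of $A\bc$ and all but $2t$ values of $\bc$ (Theorem~\ref{thm:structure}).
\item For every $g$, the sketching complexity of $g$ characterizes the number of input-reading gates in bounded-error threshold circuits for $g(A\bc)$, up to polylogarithmic factors (Theorem~\ref{thm:lifting}).
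\end{itemize}

\paragraph{Size separation between activation functions.}
Two ReLU neurons can simulate a threshold gate on Boolean inputs, and the barriers of \citet{VRPS} rest on this fact. In the other direction, \citet{Maass} simulated constant-depth piecewise-linear networks by threshold circuits with an overhead polynomial in the size and in $d$. \citet{MB} asked whether ReLU gates can be significantly more economical than threshold gates.

For smooth activations, \citet{DS}, following \citet{MSS}, separated two neurons from $\Omega(\log d)$ threshold gates. \citet{PS} proved an exponential gap for reproducing a ReLU decision boundary exactly on real inputs. Such a gap does not carry over to approximation, or to circuits that see the individual input bits. More recent work on Boolean inputs concerns the depth of ReLU networks \citep{KM} and sigmoid networks \citep{LRWW}.

Neither of the standard methods can prove a superpolynomial gap between ReLU networks and threshold circuits. By \citet{VRPS}, a function with a ReLU network of size $s$ has real communication complexity $\co(s)$. Counting subfunctions \citep{Koiran} gives at most $\poly(s)$, because fixing some inputs of such a network changes only its $s$ biases. We show:
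\begin{itemize}
\item There is an explicit function with a ReLU network of size $s=\co(\log d)$ that cannot be approximated by $o(2^s)$ threshold gates, where $2^s=\Theta(d/\log^6 d)$ (Theorem~\ref{thm:separation}). Conversely, $2^s$ gates always suffice, even for exact computation.
\item The same gap holds for $L_2$ approximation of a polynomial-time benign function with a constant Lipschitz parameter (Corollary~\ref{cor:benign}).
\item Under the uniform distribution, the gap in input-reading gates is at most quadratic, up to a logarithmic factor (Theorem~\ref{thm:uniform}).
\end{itemize}

\paragraph{Connection to earlier techniques.}
Reductions to linear sketches are known for turnstile streaming algorithms \citep{LNW} and for protocols with many players \citep{HLY}. They exploit the fact that the input arrives as a sum of many pieces, whereas a circuit reads its whole input at once. Rounding weights at a scale where the linear form is anti-concentrated is the idea behind low-weight approximators for a single gate \citep{Servedio,DiS}. In a circuit, the threshold of a gate depends on earlier gates and may be placed very close to the value being tested. Moreover, we need one rounding that works for exponentially many distributions. We handle both issues with an entropy inequality (Lemma~\ref{lem:guess}), whose proof uses a sequential coupling in the style of \citet{Marton}. We also use maximal dissociated sets as in \citet{TV}, barycentric spanners \citep{AK}, and the one-way lower bound for comparing integers \citep{MNSW}.

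\section{Preliminaries}

\textbf{Notations.}
Vectors are written in bold, $\be_l$ is a standard basis vector, and $[n]=\{1,\ldots,n\}$. We write $\bv_{<j}$ for the first $j-1$ entries of $\bv$, and $|\bv|$ for its entrywise absolute value. For matrices, $\inner{W,A}=\sum_{j,l}W_{jl}A_{jl}$. Entropy $H$, mutual information $I$ and relative entropy $\KL$ use natural logarithms. Boolean inputs take the values $\pm1$. We let $[z]_+=\max\{0,z\}$, and $\sign(z)$ is $1$ for $z>0$ and $0$ otherwise.

\textbf{Neural networks.}
A network is a sequence of neurons, each applying its activation to an affine function of the inputs and the earlier neurons. The weights are arbitrary real numbers, and the size is the number of neurons. In a ReLU network the hidden neurons use $[\cdot]_+$ and the output neuron has no activation. Our lower bounds allow connections that skip layers, and the ReLU network that witnesses our separation does not use them.

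\textbf{Threshold circuits.}
In a threshold circuit all neurons, called gates, use the $\sign$ activation. A gate is \emph{reading} if it has a nonzero weight on some input. A lower bound on the number of reading gates is in particular a lower bound on the size. For a partial Boolean function $G$, let $\rg(G)$ be the least $t$ such that some distribution over circuits with at most $t$ reading gates is correct with probability at least $2/3$ on each input in the domain of $G$.

We will use the following standard construction. If an affine function $a$ takes integer values below $2^b$, then $b$ gates compute the binary digits $\beta_{b-1},\ldots,\beta_0$ of $[a]_+$, namely
\begin{equation}\label{eq:digits}
\beta_i=\sign\Big(a-\sum_{j>i}2^j\beta_j-2^i+\tfrac12\Big).
\end{equation}

\textbf{Linear sketches.}
A sketch with $q$ rows consists of a matrix $M\in\{-1,0,1\}^{q\times m}$ and an arbitrary decoder $\psi$. On input $\bx\in\{\pm1\}^m$ it outputs $\psi(M\bx)$. A randomized sketch is a distribution over pairs $(M,\psi)$. The sketching complexity $\sk(g)$ is the least number of rows in a randomized sketch that is correct with probability at least $2/3$ on each input in the domain of $g$. Clearly $\sk(g)\le m$.

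\textbf{Benign functions.}
Following \citet{VRPS}, a function $f:[0,1]^d\to[0,1]$ is \emph{polynomial-time benign} if it is $\poly(d)$-Lipschitz and can be evaluated in polynomial time to $\co(\log d)$ bits of precision, on inputs given with $\co(\log d)$ bits per coordinate.

\section{From threshold circuits to linear sketches}\label{sec:lifting}

Throughout, $m\ge2$, the integer $k\ge3$ is odd, and $d=k(m+1)$. We view a $d$-bit input as a pair $(A,\bc)$ with $A\in\{\pm1\}^{m\times k}$ and $\bc\in\{\pm1\}^k$.

\begin{definition}
For a partial Boolean function $g$ on $\{\pm1\}^m$, its \emph{lift} is $g^\uparrow(A,\bc)=g(A\bc)$, defined when $A\bc$ is in the domain of $g$. For $\bx\in\{\pm1\}^m$, let $\cd_{\bx,\bc}$ be the uniform distribution on $\{A:A\bc=\bx\}$. Let $\cd_\bx$ be the distribution of $(A,\bc)$ when $\bc$ is uniform and $A\sim\cd_{\bx,\bc}$.
\end{definition}

\begin{theorem}\label{thm:structure}
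Let $T$ be a threshold circuit with at most $t$ reading gates, where $t\ge1$, and let $\epsilon\in(0,1)$. There are a matrix $\Lambda\in\{-1,0,1\}^{q\times m}$ with
\[
q=\co\big(tk\log(m)\log(td/\epsilon)\big),
\]
a function $\Psi$, and a set $E\subseteq\{\pm1\}^k$ of size at most $2t$, such that for every $\bx\in\{\pm1\}^m$ and every $\bc\notin E$,
\[
\Pr_{A\sim\cd_{\bx,\bc}}\big[T(A,\bc)\ne\Psi(\Lambda A,\bc)\big]\le\epsilon .
\]
\end{theorem}

\begin{proof}[Proof idea (for complete proof see Appendix~\ref{app:structure})]
We round the weights of the gates one at a time. Unless a gate can be kept exactly, we keep just enough precision that its rounded weights, applied to an auxiliary random vector, have a prescribed polylogarithmic entropy given the earlier rounded gates. The total entropy is then nearly linear in $t$, and this yields $\Lambda$.

Rounding changes the value of a gate only when its linear form is close to its threshold. The threshold is determined by the earlier gates, so in this event they predict the rounded form. We show that even a small probability of a correct prediction forces low conditional entropy in all directions of $\reals^k$ orthogonal to $\bc$. If this happened for two non-parallel vectors $\bc$, it would contradict the choice of precision. Hence each gate contributes at most two vectors to $E$.
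\end{proof}

Using randomness that does not depend on $\bx$, we can generate a sample of $\cd_\bx$ as an affine function of $\bx$. This gives the following corollary (see Appendix~\ref{app:sketch}).

\begin{corollary}\label{cor:sketch}
In the setting of Theorem~\ref{thm:structure}, there is a randomized sketch with $kq$ rows whose probability of outputting $1$ on any $\bx$ is within $\epsilon+2t/2^k$ of $\Pr_{(A,\bc)\sim\cd_\bx}[T(A,\bc)=1]$.
\end{corollary}

We obtain the lifting theorem, which is proved in Appendix~\ref{app:lifting}.

\begin{theorem}\label{thm:lifting}
Let $k$ be the least odd integer with $2^k\ge100m$. For every non-constant partial Boolean function $g$ on $\{\pm1\}^m$,
\[
\Omega\left(\frac{\sk(g)}{\log^4 m}\right)\le\rg(g^\uparrow)\le\co\big(\sk(g)\log^2 m\big).
\]
\end{theorem}

\begin{remark}[One-way communication]
A sketch with $q$ rows gives a one-way protocol of cost $\co(q\log m)$ under any partition of the input. Hence every randomized one-way lower bound for $g$ is a size lower bound for $g^\uparrow$, up to a factor $\co(\log^5m)$. This holds although the circuit may have any depth.
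\end{remark}

\begin{remark}[Quantized activations]
The proof allows the threshold of each gate to be an arbitrary function of $\bc$ and the earlier gates. A neuron whose activation is constant on each of $2^b$ intervals partitioning $\reals$ can be evaluated by $b$ such gates, using binary search. Thus our lower bounds also apply to networks with quantized activations and exact real weights, with $t$ equal to the total number of activation bits.
\end{remark}

\section{Size separation for Boolean functions}\label{sec:separation}

\subsection{$\Omega(d/\log^6 d)$ lower bound for approximation}

Lifting is cheap for ReLU networks, since one neuron can multiply a bounded real number by a sign, up to a linear term. We therefore lift a single threshold gate that is hard to sketch. Let $m=2^kk^5$ and $n=m/2$, so that $2^k=\Theta(d/\log^6d)$. Define a total function by
\[
F(A,\bc)=\sign(\bw^\top A\bc),\qquad
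\bw=(2^{-2},\ldots,2^{-n-1},-2^{-2},\ldots,-2^{-n-1}).
\]
If $A\bc=(\ba,\bb)$ with $\ba,\bb\in\{\pm1\}^n$, then $F(A,\bc)=1$ exactly when $\ba$ is lexicographically larger than $\bb$.

Let $\cd$ be the following distribution. Choose $\ba\in\{\pm1\}^n$ and $J\in[n]$ uniformly and independently, set $\bb=(\ba_{<J},-1,1,\ldots,1)$, and draw $(A,\bc)\sim\cd_{(\ba,\bb)}$. Note that $F(A,\bc)=1$ if and only if $a_J=1$.

\begin{theorem}\label{thm:separation}
The function $F$ is computed exactly by a ReLU network of depth $3$ and size $k+4=\co(\log d)$. For every $t\ge1$, every threshold circuit $T$ with at most $t$ reading gates satisfies
\[
\Pr_{\cd}[T=F]\le\frac12+\co\left(\sqrt{t/2^k}\right).
\]
In particular, any constant advantage over $1/2$ requires $\Omega(2^k)=\Omega(d/\log^6d)$ gates.
\end{theorem}

We prove the theorem in Appendix~\ref{app:separation}. The weights of the ReLU network have $\co(d)$ bits, and those of the circuit are arbitrary real numbers. The separation concerns the number of neurons, and we make no claim about the number of wires.

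\begin{remark}[Comparison versus equality]
Testing whether $\ba=\bb$ has a randomized sketch with $\co(1)$ rows. By the upper bound in Theorem~\ref{thm:lifting}, its lift can be approximated under every distribution on its domain with $\co(\log^2m)$ reading gates. Thus a need for high precision does not by itself make approximation hard.
\end{remark}

\subsection{Matching upper bounds}

The following simulations are standard, and we prove them in Appendix~\ref{app:upper}. The first enumerates activation patterns, as in \citet{PS}, and the second uses weight reduction, as in \citet{Maass}.

\begin{proposition}\label{prop:upper}
On $d$ Boolean inputs:
\begin{enumerate}
\item A network with $r$ ReLU neurons and $t$ threshold gates, one of which is the output, can be simulated by a threshold circuit of size $(t+1)2^r$. In particular, the sign of a ReLU network of size $s$ has a threshold circuit of size $2^s$.
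\item The sign of a ReLU network of size $s$ with one hidden layer has a threshold circuit of size $\co(s^2d\log(sd))$.
\end{enumerate}
\end{proposition}

By the first part, the gap in Theorem~\ref{thm:separation} is the largest possible, up to a constant factor. The function $F$ is the sign of a network with one hidden layer and $\co(\log d)$ neurons. By the second part, no such function needs more than $\co(d\log^3d)$ gates. We can also determine the tradeoff between the two types of neurons (see Appendix~\ref{app:tradeoff}).

\begin{corollary}\label{cor:tradeoff}
Let $0\le r\le k$. Among networks with $r$ ReLU neurons and a threshold output, the least number of threshold gates needed to agree with $F$ with probability $2/3$ under $\cd$ is $\Theta(2^{k-r})$.
\end{corollary}

\subsection{Approximation under the uniform distribution}

The approximation lower bound of \citet{VRPS} holds under the uniform distribution. We show that Theorem~\ref{thm:separation} cannot be strengthened in this way, for any choice of function. The proof is in Appendix~\ref{app:uniform}.

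\begin{theorem}\label{thm:uniform}
Let $N$ be a ReLU network of size $s$, with any depth and weights, and let $\epsilon\in(0,1)$. There is a threshold circuit with
\[
\co\big(s(s+\log(1/\epsilon))\log(sd)\big)
\]
reading gates that agrees with $\sign(N)$ on at least a $1-\epsilon$ fraction of $\{\pm1\}^d$. If $N$ has one hidden layer, the circuit can be taken to have total size $\poly(s,\log(d/\epsilon))$.
\end{theorem}

\section{Size separation for benign functions}\label{sec:benign}

Proposition~6.1 of \citet{VRPS} turns Boolean separations into separations for benign functions. It spends $2d$ neurons on rounding the input, which would erase our gap. We avoid this cost by shifting all coordinates by the same random amount, which a linear map can undo. Below, a threshold network has real inputs, $\sign$ activations in its hidden neurons, and an affine output neuron.

\begin{corollary}\label{cor:benign}
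For infinitely many $d$ there are a $12$-Lipschitz polynomial-time benign function $f:[0,1]^{d+1}\to[0,1]$ and a continuous distribution $\mu$ with marginal densities at most $4$, such that:
\begin{itemize}
\item Some ReLU network $N$ of depth $3$ and size $\co(\log d)$ has $\|N-f\|_{L_2(\mu)}=0$.
\item Every threshold network $T$ with $\|T-f\|_{L_2(\mu)}\le\frac14$ has size $\Omega(d/\log^6d)$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:benign}.

\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{AK}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[DasGupta and Schnitger(1996)]{DS}
B.~DasGupta and G.~Schnitger. Analog versus discrete neural networks. \emph{Neural Computation}, 8(4):805--818, 1996.

\bibitem[Diakonikolas and Servedio(2013)]{DiS}
I.~Diakonikolas and R.~Servedio. Improved approximation of linear threshold functions. \emph{Computational Complexity}, 22(3), 2013.

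\bibitem[Gr\"oger and Tur\'an(1993)]{GT}
H.~D. Gr\"oger and G.~Tur\'an. A linear lower bound for the size of threshold circuits. \emph{Bulletin of the EATCS}, 50, 1993.

\bibitem[Hosseini et~al.(2019)]{HLY}
K.~Hosseini, S.~Lovett, and G.~Yaroslavtsev. Optimality of linear sketching under modular updates. In \emph{CCC}, 2019.

\bibitem[Koiran(1996)]{Koiran}
P.~Koiran. VC dimension in circuit complexity. In \emph{CCC}, 1996.

\bibitem[Krishnan and Mossel(2026)]{KM}
N.~Krishnan and E.~Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

\bibitem[Li et~al.(2026)]{LRWW}
J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem[Li et~al.(2014)]{LNW}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 2014.

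\bibitem[Maass(1997)]{Maass}
W.~Maass. Bounds for the computational power and learning complexity of analog neural nets. \emph{SIAM Journal on Computing}, 26(3), 1997.

\bibitem[Maass et~al.(1991)]{MSS}
W.~Maass, G.~Schnitger, and E.~D. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. In \emph{FOCS}, 1991.

\bibitem[Marton(1986)]{Marton}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3), 1986.

\bibitem[Miltersen et~al.(1998)]{MNSW}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1), 1998.

\bibitem[Mukherjee and Basu(2017)]{MB}
A.~Mukherjee and A.~Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

\bibitem[Nisan(1993)]{Nisan}
N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~1, 1993.

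\bibitem[Pan and Srikumar(2016)]{PS}
X.~Pan and V.~Srikumar. Expressiveness of rectifier networks. In \emph{ICML}, 2016. arXiv:1511.05678.

\bibitem[Roychowdhury et~al.(1994)]{ROS}
V.~P. Roychowdhury, A.~Orlitsky, and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. \emph{IEEE Transactions on Information Theory}, 40(2), 1994.

\bibitem[Servedio(2007)]{Servedio}
R.~Servedio. Every linear threshold function has a low-weight approximator. \emph{Computational Complexity}, 16(2), 2007.

\bibitem[Tao and Vu(2009)]{TV}
T.~Tao and V.~Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Annals of Mathematics}, 169(2), 2009.

\bibitem[Vardi et~al.(2021)]{VRPS}
G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. In \emph{COLT}, 2021. arXiv:2102.00314.

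\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:lifting}}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

Let $\br\in\{-1,0,1\}^m$ be an auxiliary random vector with independent coordinates, where $\Pr[r_j=1]=\Pr[r_j=-1]=\frac1{16}$. We will need the following lemma, which is proved in Appendix~\ref{app:guess}. Note that its conclusion does not refer to the distribution in its hypothesis. This is what lets one rounding serve all $\bx$.

\begin{lemma}\label{lem:guess}
Let $\bxi\in\{-1,0,1\}^m$ have independent coordinates, each taking each of the three values with probability at least $\frac14$. Let $U$ be a real matrix with $m$ columns, let $\bv\in\reals^m$, and let $h\ge1$. If some function $\phi$ satisfies
\[
\Pr\big[\inner{\bv,\bxi}=\phi(U\bxi,|\bxi|)\big]\ge e^{-h},
\]
then $H\big(\inner{\bv,\br}\bigm|U\br,|\br|\big)\le34h\ln(9m)$.
\end{lemma}

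Every non-reading gate is a function of the reading gates before it. Adding dummy gates if necessary, we can therefore write the values of the reading gates as
\begin{equation}\label{eq:gates}
y_i=\sign\big(\inner{W_i,A}-\theta_i(\bc,\by_{<i})\big),\qquad i\in[t],
\end{equation}
for matrices $W_i\in\reals^{m\times k}$ and functions $\theta_i$. The output is a function of $\by$. We use only this description.

We may assume that the $W_i$ are integer matrices. Indeed, there are finitely many triples $(A,\bc,\by_{<i})$, so raising the thresholds slightly removes all ties without changing any comparison. We can then perturb $W_i$ to a rational matrix and rescale.

Set $h=\ln(t(2mk+1)/\epsilon)\ge1$ and $\kappa=34h\ln(9m)$.

\paragraph{Rounding the weights.}
For an integer matrix $W$ and an integer $p\ge0$, let $W^{[p]}$ be $W/2^p$ with all entries rounded toward zero. Then $W^{[0]}=W$, and $W^{[p]}=0$ for large $p$. The entries of $W^{[p]}-2W^{[p+1]}$ lie in $\{-1,0,1\}$, and those of $W-2^pW^{[p]}$ have absolute value less than $2^p$.

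We choose $p_1,\ldots,p_t$ in order. Write $V_i=W_i^{[p_i]}$, and let $S_i$ be the $ik\times m$ matrix obtained by stacking $V_1^\top,\ldots,V_i^\top$, with $S_0$ empty. Given $S_{i-1}$, define
\[
H_i(p)=H\big((W_i^{[p]})^\top\br\bigm|S_{i-1}\br,|\br|\big).
\]
This is $0$ for large $p$. The vector $(W_i^{[p]}-2W_i^{[p+1]})^\top\br$ takes at most $(2m+1)^k$ values, so
\[
H_i(p)\le H_i(p+1)+k\ln(2m+1)\le H_i(p+1)+k\kappa .
\]
Let $p_i$ be the least $p\ge0$ with $H_i(p+1)\le k\kappa$. Then $H_i(p_i)\le2k\kappa$, and the chain rule gives
\begin{equation}\label{eq:total}
H\big(S_t\br\bigm||\br|\big)\le2tk\kappa .
\end{equation}
By the minimality of $p_i$,
\begin{equation}\label{eq:large}
p_i\ge1\quad\Longrightarrow\quad H\big(V_i^\top\br\bigm|S_{i-1}\br,|\br|\big)>k\kappa .
\end{equation}
The rounded circuit has the same output function as $T$, and its gate values are
\[
\hat y_i=\sign\big(2^{p_i}\inner{V_i,A}-\theta_i(\bc,\hat\by_{<i})\big).
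\]

\paragraph{The rounded circuit agrees with $T$.}
Let $\mathcal{E}_i$ be the event that $\hat y_i\ne\sign(\inner{W_i,A}-\theta_i(\bc,\hat\by_{<i}))$. If no $\mathcal{E}_i$ occurs, then $\hat\by=\by$ by induction and Eq.~\ref{eq:gates}. Call $\bc$ \emph{exceptional for $i$} if $\Pr_{\cd_{\bx,\bc}}[\mathcal{E}_i]>\epsilon/t$ for some $\bx$, and let $E$ consist of the vectors that are exceptional for some $i$. For $\bc\notin E$ and every $\bx$, the two circuits then disagree with probability at most $\epsilon$.

We claim that at most two vectors are exceptional for each $i$, so that $|E|\le2t$. If $p_i=0$ then $\mathcal{E}_i$ never occurs, so assume $p_i\ge1$. Let $\bc$ be exceptional for $i$, with witness $\bx$, and let $A\sim\cd_{\bx,\bc}$.

On $\mathcal{E}_i$, the threshold lies between $\inner{W_i,A}$ and $2^{p_i}\inner{V_i,A}$, which differ by at most $2^{p_i}mk$. Thus the integer $\inner{V_i,A}-\lfloor2^{-p_i}\theta_i(\bc,\hat\by_{<i})\rfloor$ lies in $\{-mk,\ldots,mk\}$. Hence, for some fixed integer $\Delta$,
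\begin{equation}\label{eq:predict}
\Pr\Big[\inner{V_i,A}=\lfloor2^{-p_i}\theta_i(\bc,\hat\by_{<i})\rfloor+\Delta\Big]\ge\frac{\epsilon}{t(2mk+1)}=e^{-h}.
\end{equation}

Fix distinct $l,l'\in[k]$, and put
\[
\bu=c_l\be_l-c_{l'}\be_{l'},\qquad\bxi=\tfrac12A\bu,\qquad B=A-\bxi\bu^\top .
\]
The rows of $A$ are independent, and $(c_1A_{j1},\ldots,c_kA_{jk})$ is uniform among the sign vectors with sum $x_j$. So the $\xi_j$ are independent, with
\[
\Pr[\xi_j=1]=\Pr[\xi_j=-1]=\frac{k+1}{4k}\ge\frac14,\qquad\Pr[\xi_j=0]=\frac{k-1}{2k}\ge\frac13 .
\]
The matrix $B$ determines $|\bxi|$, since $\xi_j\ne0$ exactly when $B_{jl}=0$. Exchanging the values of $c_lA_{jl}$ and $c_{l'}A_{jl'}$ in one row preserves the distribution of $A$, fixes $B$, and negates $\xi_j$. Therefore, given $B$, the nonzero entries of $\bxi$ are independent uniform signs. In particular, $B$ and $\bxi$ are independent given $|\bxi|$.

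For every $i'$ we have $\inner{V_{i'},A}=\inner{V_{i'},B}+\bu^\top V_{i'}^\top\bxi$. Thus $\hat\by_{<i}$ is a function of $B$ and $S_{i-1}\bxi$. Eq.~\ref{eq:predict} now says that $\inner{V_i\bu,\bxi}$ equals a function of $(B,S_{i-1}\bxi)$ with probability at least $e^{-h}$. By conditional independence, we can substitute for $B$ the best fixed matrix for each value of $|\bxi|$, without lowering this probability. Lemma~\ref{lem:guess} then gives
\begin{equation}\label{eq:direction}
H\big(\bu^\top V_i^\top\br\bigm|S_{i-1}\br,|\br|\big)\le\kappa .
\end{equation}

As $l,l'$ vary, the vectors $\bu$ span $\bc^\perp$. Suppose that some $\bc'\ne\pm\bc$ is also exceptional for $i$. Since $\bc^\perp+(\bc')^\perp=\reals^k$, Eq.~\ref{eq:direction} holds for all $\bu$ in some basis of $\reals^k$. The corresponding $k$ numbers $\bu^\top V_i^\top\br$ determine $V_i^\top\br$. By subadditivity, its conditional entropy is at most $k\kappa$, contradicting Eq.~\ref{eq:large}. This proves the claim.

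\paragraph{Constructing $\Lambda$.}
Let $K\subseteq[m]$ be a maximal set such that no nontrivial $\{-1,0,1\}$-combination of the columns of $S_t$ indexed by $K$ vanishes. Two vectors in $\{-1,0,1\}^m$ with the same support differ by twice such a vector. Hence, given $|\br|$ and the entries of $\br$ outside $K$, the value $S_t\br$ determines the entries in $K$. Each of these is nonzero with probability $\frac18$, and then has a uniform sign. It follows that
\[
H\big(S_t\br\bigm||\br|\big)\ge|K|\cdot\frac{\ln2}{8}.
\]
By Eq.~\ref{eq:total}, $q:=|K|\le24tk\kappa$, which is the required bound.

By maximality, every column of $S_t$ is a $\{-1,0,1\}$-combination of the columns in $K$. So $S_t=S'\Lambda$, where $S'$ consists of these columns and $\Lambda\in\{-1,0,1\}^{q\times m}$. Thus $\Lambda A$ determines all the matrices $V_i^\top A$, and hence their traces $\inner{V_i,A}$. The output of the rounded circuit is therefore a function $\Psi(\Lambda A,\bc)$. \qed

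\subsubsection{Proof of Lemma~\ref{lem:guess}}\label{app:guess}

We will modify $\br$ into a vector $\bz$ on which $\phi$ is always correct, in such a way that the modification reveals little about $\br$.

Let $P=\prod_jP_j$ be the law of $\bxi$, and let $\nu$ be $P$ conditioned on the event in the hypothesis. Then $\KL(\nu\|P)\le h$. For $\bz\sim\nu$, let $\nu_j$ denote the conditional law of $z_j$ given $\bz_{<j}$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_j\E\KL(\nu_j\|P_j)\le h .
\end{equation}
Call step $j$ \emph{good} if both $\nu_j(1)$ and $\nu_j(-1)$ are at least $\frac18$, and \emph{bad} otherwise. This depends only on $\bz_{<j}$. At a bad step, $\nu_j$ and $P_j$ have total variation distance at least $\frac18$, so Pinsker's inequality gives $\KL(\nu_j\|P_j)\ge\frac1{32}$. The expected number of bad steps is therefore at most $32h$.

\paragraph{The coupling.}
Let $\pi(1)=\pi(-1)=\frac1{16}$ and $\pi(0)=0$. Define the probability distributions $P_j'=\frac87(P_j-\pi)$ and, at a good step, $\nu_j'=\frac87(\nu_j-\pi)$. Given $\br$, generate $\bz$ and a record $M=(M_1,\ldots,M_m)$ in order, using fresh randomness at each step:
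\begin{itemize}
\item If step $j$ is good and $r_j\ne0$, set $z_j=r_j$ and $M_j=*$.
\item If step $j$ is good and $r_j=0$, draw $z_j\sim\nu_j'$ and set $M_j=z_j$.
\item If step $j$ is bad, draw $z_j\sim\nu_j$ and let $M_j$ be the pair $(r_j,z_j)$.
\end{itemize}
Since $r_j$ is independent of $\bz_{<j}$, the law of $z_j$ given $\bz_{<j}$ at a good step is $\pi+\frac78\nu_j'=\nu_j$. It is also $\nu_j$ at a bad step. So $\bz\sim\nu$.

The record $M$ determines both $\bz-\br$ and $|\bz|$. Moreover, with probability one,
\[
\inner{\bv,\br}=\phi\big(U\br+U(\bz-\br),|\bz|\big)-\inner{\bv,\bz-\br}.
\]
Thus $\inner{\bv,\br}$ is a function of $(U\br,M)$, and
\begin{equation}\label{eq:information}
H\big(\inner{\bv,\br}\bigm|U\br,|\br|\big)=I\big(\inner{\bv,\br};M\bigm|U\br,|\br|\big)\le I\big(\br;M\bigm||\br|\big).
\end{equation}
The inequality follows from the chain rule, since $U\br$ and $\inner{\bv,\br}$ are functions of $\br$.

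\paragraph{The information in the record.}
The right-hand side of Eq.~\ref{eq:information} is at most $\E\KL(\mathrm{Law}(M\mid\br)\,\|\,Q)$ for any distribution $Q$ that depends only on $|\br|$. We take $Q=\prod_jQ_j$, with $Q_j$ as follows. With probability $1/m$, it outputs a uniform pair in $\{-1,0,1\}^2$. Otherwise, it outputs $*$ if $r_j\ne0$, and a sample from $P_j'$ if $r_j=0$.

We apply the chain rule, noting that $(\br,M_{<j})$ determines $\bz_{<j}$. A bad step contributes at most $\ln(9m)$. A good step contributes $\ln\frac m{m-1}$, plus $\KL(\nu_j'\|P_j')$ if $r_j=0$. The event $r_j=0$ has probability $\frac78$ and is independent of $\bz_{<j}$. We claim that at a good step
\begin{equation}\label{eq:compare}
\tfrac78\KL(\nu_j'\|P_j')\le2\KL(\nu_j\|P_j).
\end{equation}
To see this, let
\[
D(\alpha,\beta)=\alpha\ln\frac\alpha\beta-\alpha+\beta=\int_{\min(\alpha,\beta)}^{\max(\alpha,\beta)}\frac{|\alpha-\lambda|}{\lambda}\,d\lambda .
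\]
Summing over $a\in\{-1,0,1\}$, we have
\[
\KL(\nu_j\|P_j)=\sum_aD(\nu_j(a),P_j(a)),\qquad
\tfrac78\KL(\nu_j'\|P_j')=\sum_aD(\nu_j(a)-\pi(a),P_j(a)-\pi(a)).
\]
The terms with $a=0$ coincide. For $a=\pm1$, both $\nu_j(a)$ and $P_j(a)$ are at least $\frac18$. Subtracting $\frac1{16}$ from both replaces the denominator $\lambda$ in the integral by $\lambda-\frac1{16}\ge\lambda/2$. This proves Eq.~\ref{eq:compare}.

Combining Eq.~\ref{eq:chain}, Eq.~\ref{eq:compare} and the bound on the number of bad steps, we get
\[
I\big(\br;M\bigm||\br|\big)\le32h\ln(9m)+m\ln\frac m{m-1}+2h\le34h\ln(9m),
\]
where we used $m\ln\frac m{m-1}\le2\le2h$ and $\ln(9m)\ge2$. The lemma follows from Eq.~\ref{eq:information}. \qed

\subsection{Proof of Corollary~\ref{cor:sketch}}\label{app:sketch}

The sketch chooses $\bc$ uniformly. Independently for each $j\in[m]$, it chooses a uniform position $l_j\in[k]$ and the $j$-th row of a matrix $A_0$. This row has a zero in position $l_j$ and signs elsewhere, and is uniform subject to being orthogonal to $\bc$. Such rows exist because $k-1$ is even.

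Let $A$ be obtained from $A_0$ by replacing the zero in row $j$ with $x_jc_{l_j}$. The vector $(c_1A_{j1},\ldots,c_kA_{jk})$ has sum $x_j$, and its distribution is invariant under permutations of the coordinates. Hence $(A,\bc)\sim\cd_\bx$.

Let $D_l$ be the diagonal matrix whose $j$-th entry is $1$ if $l_j=l$ and $0$ otherwise. The $l$-th column of $\Lambda A$ equals $\Lambda A_0\be_l+c_l\Lambda D_l\bx$. The sketch stacks the matrices $\Lambda D_1,\ldots,\Lambda D_k$, recovers $\Lambda A$ from the measurements, and outputs $\Psi(\Lambda A,\bc)$. By Theorem~\ref{thm:structure}, this differs from $T(A,\bc)$ with probability at most $\epsilon+2t/2^k$. \qed

\subsection{Proof of Theorem~\ref{thm:lifting}}\label{app:lifting}

Since $g$ is not constant, both $\sk(g)$ and $t=\rg(g^\uparrow)$ are positive. Note that $k=\Theta(\log m)$.

For the lower bound we may assume $t\le m$, because $\sk(g)\le m$. Draw a circuit from the distribution that witnesses $\rg(g^\uparrow)$, and apply Corollary~\ref{cor:sketch} to it with $\epsilon=\frac1{50}$. The resulting randomized sketch has $\co(t\log^4m)$ rows. On every $\bx$ in the domain of $g$, it errs with probability at most $\frac13+\frac1{50}+\frac1{50}<0.4$. A majority vote over a constant number of independent copies reduces the error to $\frac13$.

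For the upper bound, draw $(M,\psi)$ from an optimal randomized sketch for $g$. The matrix $MA$ has $k\sk(g)$ entries, each a linear function of $A$ with integer values in $[-m,m]$. Add $m$ to each entry and compute its digits by Eq.~\ref{eq:digits}. Use $k$ more gates to copy $\bc$. These $\co(\sk(g)\log^2m)$ gates determine $\psi(MA\bc)$, which can then be computed by non-reading gates. \qed

\section{Proofs for Section~\ref{sec:separation}}

\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

\paragraph{Upper bound.}
For $l\in[k]$ let $L_l=\bw^\top A\be_l$, which is linear in $A$. We have $|L_l|\le\|\bw\|_1<1$. Checking the two values of $c_l$ shows that
\begin{equation}\label{eq:product}
c_lL_l=2[L_l+c_l]_+-(L_l+c_l+1).
\end{equation}
Since $\sum_l(L_l+c_l+1)\ge-k$, we get
\[
\bw^\top A\bc=2\sum_l[L_l+c_l]_+-\Big[k+\sum_l(L_l+c_l+1)\Big]_++k .
\]
This uses one hidden layer of $k+1$ neurons. The number $Z=2^{n+2}\bw^\top A\bc$ is an even integer, so
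\[
F=[Z-\tfrac12]_+-[Z-\tfrac32]_+ .
\]
The resulting network has depth $3$ and size $k+4$. We note for later use that, as a function on $\reals^d$, it is constant near each point of $\{\pm1\}^d$. This is because the first layer is continuous and $Z\notin[\frac12,\frac32]$ at these points.

\paragraph{Lower bound.}
We may assume $t\le2^k$. Apply Corollary~\ref{cor:sketch} with $\epsilon=1/m$. Since $\log m$ and $\log d$ are $\co(k)$, the sketch has $q'=\co(tk^4)$ rows. We bound its success probability by the standard argument for augmented indexing.

Fix the randomness of the sketch, and write its measurements as $M_1\ba+M_2\bb$. Given $J=j$, the vector $\bb$ is a function of $\ba_{<j}$. So the output is a guess for $a_j$ that depends only on $(M_1\ba,\ba_{<j})$. Let $\frac12+\gamma_j$ be its success probability. The bit $a_j$ is uniform and independent of $\ba_{<j}$, so the inequalities of Fano and Pinsker give $I(a_j;M_1\ba\mid\ba_{<j})\ge2\gamma_j^2$. By the chain rule,
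\[
2\sum_{j\in[n]}\gamma_j^2\le H(M_1\ba)\le q'\ln(2n+1)=\co(tk^5).
\]
By Cauchy--Schwarz, the average of the $\gamma_j$ is at most $\co(\sqrt{tk^5/m})=\co(\sqrt{t/2^k})$. Averaging over the randomness of the sketch, we obtain
\[
\Pr_\cd[T=F]\le\frac12+\co\big(\sqrt{t/2^k}\big)+\frac1m+\frac{2t}{2^k}.
\]
For $1\le t\le2^k$, the last two terms are also $\co(\sqrt{t/2^k})$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\paragraph{Part (1).}
Let $\beta_i$ be the bit indicating that the input to neuron $i$ is positive. Let $\sigma$ assign a bit to each ReLU neuron before $i$. Let $\ell_{i,\sigma}$ be the input to neuron $i$ when the activations of these neurons are replaced by the identity or by zero, according to $\sigma$. We view it as an affine function of the network's input and the outputs of the earlier threshold gates.

For each $(i,\sigma)$, create the gate
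\[
g_{i,\sigma}=\sign\Big(\ell_{i,\sigma}-C\sum_j|\sigma_j-\beta_j|\Big),
\]
where $j$ ranges over the ReLU neurons before $i$ and $C$ is a large constant. It equals $\beta_i$ when $\sigma$ is the true pattern, and $0$ otherwise. Hence $\beta_i=\sum_\sigma g_{i,\sigma}$. Each $|\sigma_j-\beta_j|$ is either $\beta_j$ or $1-\beta_j$, and the output of an earlier threshold gate $j$ is $\beta_j$. By induction, the argument of $g_{i,\sigma}$ is affine in the input and the earlier new gates.

The ReLU neurons account for $2^r-1$ new gates, and the threshold gates for at most $t2^r$. One final OR gate gives the output. For the sign of a ReLU network of size $s$, take $r=s-1$ and $t=1$.

\paragraph{Part (2).}
By homogeneity, the network can be written as $a_s+\sum_{i<s}\pm[a_i]_+$ with affine functions $a_i$. Regard their $D=s(d+1)$ coefficients as unknowns. For each Boolean input and each $i<s$, require $a_i\ge0$ if that neuron is active in the given network, and $a_i\le0$ otherwise. The output on this input is then linear in the unknowns. Require it to be at least $1$ if the given output is positive, and at most $0$ otherwise.

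This linear system has coefficients in $\{-1,0,1\}$, and a rescaling of the given network satisfies it. By Cramer's rule, it has a rational solution with a common denominator and numerators of absolute value at most $D!$. Clearing the denominator preserves the constraints. Each $[a_i]_+$ is now an integer with $\co(D\log D)$ digits, which we compute by Eq.~\ref{eq:digits}. One more gate computes the sign of the output, so the size is $\co(sD\log D)$. \qed

\subsection{Proof of Corollary~\ref{cor:tradeoff}}\label{app:tradeoff}

If $t\ge1$ gates suffice, then Proposition~\ref{prop:upper} and Theorem~\ref{thm:separation} give $(t+1)2^r=\Omega(2^k)$, and so $t=\Omega(2^{k-r})$.

Conversely, by Eq.~\ref{eq:product}, the sum $\sum_{l\le r}c_lL_l$ is an affine function of the input and of $r$ ReLU neurons. For each value of $(c_{r+1},\ldots,c_k)$, the remaining terms of $\bw^\top A\bc$ are linear in $A$. So one gate can test that these bits have this value and that $\bw^\top A\bc>0$. An OR of these $2^{k-r}$ gates computes $F$. \qed

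\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Write the input to neuron $i$ as $a_i(\bz)$ plus a linear combination of the earlier neurons, where $a_i$ is affine and includes the bias. Let $\cf$ be the set of functions $\ell_{i,\sigma}$ from Appendix~\ref{app:upper}. Then $|\cf|<2^s$. Each $\ell_{i,\sigma}$ is a linear combination of $a_1,\ldots,a_i$, with coefficient $1$ on $a_i$. So $\cf$ spans the same space as $a_1,\ldots,a_s$.

We may assume that no function in $\cf$ vanishes at any point of $\{\pm1\}^d$. To arrange this, first lower the output bias slightly, so that $N$ has no zeros on the cube. Then perturb all biases generically by much smaller amounts. Neither step changes $\sign(N)$ on the cube.

Let $\bz$ be uniform, and let $h=s+\lceil\log_2(1/\epsilon)\rceil$. For $\ell\in\cf$, let $\delta_\ell>0$ be the least number with $\Pr[|\ell(\bz)|\le\delta_\ell]\ge2^{-h}$. Then $\Pr[|\ell(\bz)|<\delta_\ell]<2^{-h}$. By a union bound, with probability at least $1-\epsilon$,
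\begin{equation}\label{eq:margin}
|\ell(\bz)|\ge\delta_\ell\quad\text{for all }\ell\in\cf .
\end{equation}
Among the functions $\ell/\delta_\ell$, choose a basis of their span whose determinant, in some fixed coordinates, has the largest absolute value. It has at most $s$ elements. By Cramer's rule, every $\ell/\delta_\ell$ is a combination of them with coefficients in $[-1,1]$.

Consider a basis element $u(\bz)=\alpha_0+\sum_j\alpha_jz_j$. Let $K\subseteq[d]$ be a maximal set such that every nontrivial $\{-1,0,1\}$-combination of $(\alpha_j)_{j\in K}$ has absolute value greater than $1$. When the coordinates outside $K$ are fixed, different assignments to $K$ give values of $u$ that are more than $2$ apart. Hence
\[
2^{-h}\le\Pr[|u(\bz)|\le1]\le2^{-|K|},
\]
and $|K|\le h$. By maximality, each $\alpha_j$ with $j\in[d]$ is a $\{-1,0,1\}$-combination of the coefficients in $K$, plus a remainder in $[-1,1]$. Round these remainders to multiples of $1/(2sd)$, and call the resulting function $\hat u$. Then $|\hat u-u|\le1/(2s)$ on the cube. Moreover, $\hat u$ is an affine function of at most $h+1$ linear forms with integer coefficients of absolute value at most $2sd$.

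Extend $u\mapsto\hat u$ linearly to the span of $\cf$. Then $|\hat\ell-\ell|\le\delta_\ell/2$ on the cube for every $\ell\in\cf$. Let $\hat N$ be obtained from $N$ by replacing each $a_i$ with $\hat a_i$. By linearity, the input to its $i$-th neuron under the pattern $\sigma$ is $\hat\ell_{i,\sigma}$. When Eq.~\ref{eq:margin} holds, induction on $i$ shows that the input to neuron $i$ has the same sign in both networks. In particular, $\sign(\hat N)=\sign(N)$.

The network $\hat N$ depends on $\bz$ only through at most $s(h+1)$ integer forms, whose values are bounded by $2sd^2$ in absolute value. After shifting them to be nonnegative, we compute all their digits with $d'=\co(sh\log(sd))$ gates, by Eq.~\ref{eq:digits}. Non-reading gates can then compute $\sign(\hat N)$.

Finally, each $\hat a_i$ is affine in these $d'$ digits. If $N$ has one hidden layer, the second part of Proposition~\ref{prop:upper} shows that $\co(s^2d'\log(sd'))$ further gates suffice. \qed

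\section{Proofs for Section~\ref{sec:benign}}

\subsection{Proof of Corollary~\ref{cor:benign}}\label{app:benign}

Let $N_0$ be the ReLU network for $F$ from Appendix~\ref{app:separation}. Choose $\eta\in(0,\frac18]$ such that $N_0$ is constant within $\ell_\infty$ distance $4\eta$ of each point of $\{\pm1\}^d$.

Independently draw $\bz\sim\cd$, a uniform $\tau\in[0,\frac14]$, and uniform $\eta_1,\ldots,\eta_d\in[0,\eta]$. Let $\mu$ be the law of $(\by,\tau)\in[0,1]^{d+1}$, where
\[
y_i=\frac{z_i+1}4+\tau+\eta_i .
\]
This distribution has a density. Each $y_i$ is $\tau$ plus an independent variable, so all marginal densities are at most $4$.

Define an affine map $\bm\zeta(\by,\tau)$ by $\zeta_i=4(y_i-\tau)-1$. Let $\bar{\bm\zeta}$ be a point of $\{\pm1\}^d$ nearest to $\bm\zeta$, and set
\[
f(\by,\tau)=F(\bar{\bm\zeta})\cdot\min\big\{1,\,2\min_i|\zeta_i|\big\}.
\]
As a function of $\bm\zeta$, this is $2$-Lipschitz in the $\ell_\infty$ norm on each orthant, and it vanishes on the boundaries of the orthants. So it is $2$-Lipschitz everywhere. Each $\zeta_i$ is $4\sqrt2$-Lipschitz in the Euclidean norm, and hence $f$ is $12$-Lipschitz. The formula can be evaluated in polynomial time, so $f$ is polynomial-time benign.

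Under $\mu$ we have $\zeta_i=z_i+4\eta_i$, and therefore $f=F(\bz)=N_0(\bm\zeta)$. Absorbing the affine map into the first layer of $N_0$ gives the network $N$.

Now let $T$ be a threshold network of size $t$ with $\|T-f\|_{L_2(\mu)}\le\frac14$. By Markov's inequality, $\sign(T-\frac12)$ differs from $F(\bz)$ with probability at most $\frac14$. Fix values of $\tau,\eta_1,\ldots,\eta_d$ for which this remains true over $\bz\sim\cd$. The input $(\by,\tau)$ is then an affine function of $\bz$. So $\sign(T-\frac12)$ is a threshold circuit in $\bz$ with $t$ gates, and it agrees with $F$ with probability at least $\frac34$. Theorem~\ref{thm:separation} gives $t=\Omega(d/\log^6d)$. \qed

\end{document}
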